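# How much must a dynamic clustering method remember? Sharp memory thresholds for high-dimensional panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the signal needed for dynamic clustering depends on the memory of the method. The panel has $N$ units and $D$ features, with $D$ proportional to $N$. There are two symmetric Gaussian clusters whose centers are redrawn every period, and each unit switches cluster with probability $p$ per period. A method may analyze the current cross-section in any way, but passes only $R$ bits per unit to the next one. Signal strength is scaled so that a single cross-section becomes informative at 1. As $N\to\infty$ and then $p\to0$, the threshold for classifying better than chance in the long run is
$$(1+o(1))\max\{4p,\ 2p\log_2(1/p)/R\},$$
uniformly in $R\ge1$. For every fixed $p<1/2$, no method with $o(ND)$ bits succeeds below $4p(1-p)$, while finitely many bits per unit suffice above it. The negative results hold for all methods, even those started from the true labels. The positive results use a polynomial-time algorithm that knows the model parameters but no initial labels.

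**Key words:** dynamic clustering, shrinkage, cluster membership persistence, memory constraints, phase transitions.

**JEL classification:** C33, C38, C55.

## 1 Introduction

We establish a sharp trade-off between the memory of a dynamic clustering method and the signal it needs. The question comes from Custodio João et al. (2022), who link cross-sections by shrinking each observation towards the current center of the cluster it last belonged to. Their algorithm keeps nothing from the past except the previous assignments. With two clusters, this is one bit per unit. In a scalar model with known centers, they show that some shrinkage is better than none. This leaves open what any link between cross-sections can achieve when the centers are unknown and moving, and what is lost by remembering so little.

We answer both questions for two symmetric Gaussian clusters, with dimension proportional to the number of units and centers redrawn every period. Let $\lambda$ be the signal strength, $p$ the switching probability, and $R\ge1$ the number of bits per unit carried forward. For large panels and small $p$, the boundary between classifying better than chance and failing completely is, to first order,
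$$\lambda^*(p,R)=\max\Big\{4p,\ \frac{2p\log_2(1/p)}{R}\Big\}. \tag{1}$$
The required signal is inversely proportional to memory until $R$ reaches $\frac12\log_2(1/p)$. Further memory then brings no first-order gain, as long as the total stays $o(ND)$. In particular, a method that remembers only two-cluster assignments needs at least about $\frac12\log_2(1/p)$ times the signal that a longer memory requires. No choice of distance, base algorithm or penalty removes this factor.

Most theory for clustering with persistent labels places no limit on memory. Gassiat et al. (2023) study the Bayes risk in hidden Markov models. Kaddouri and Ndaoud (2026) obtain minimax rates for one slowly mixing Gaussian sequence with a fixed center, and locate the onset of recovery up to constants. Ghasemian et al. (2016) and Yang et al. (2024) study thresholds for dynamic networks when all snapshots are available.

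Another line of work analyzes restricted recursive procedures. The closest is Manoel et al. (2017), who characterize optimal streaming inference for a fixed signal among procedures that retain real-valued coordinatewise marginals. Wu et al. (2021) treat local streaming algorithms for networks, and leave general memory-limited algorithms open. Lower bounds for arbitrary algorithms go back to Hellman and Cover (1970). High-dimensional versions for fixed signals include Brown et al. (2022), Dudeja and Hsu (2022), Garg et al. (2026) and arXiv:2612.42591. To our knowledge, none of these gives a threshold for switching labels, or its dependence on memory with the exact constant.

Our proofs borrow three ideas. The logarithm in (1) has the same source as in the coin problem of Braverman et al. (2020), who sum the information that a memory state holds about each past input. We need a sharp-constant form of that argument. The use of many nearly orthogonal samples from one Gibbs measure is inspired by Subag (2018). The pinning lemma is due to Montanari (2008) and Raghavendra and Tan (2012). The main new step is Lemma 3, which shows that a state with squared correlation $v$ with the labels can use only about a fraction $v$ of its memory to improve that correlation.

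Section 2 presents the model and an algorithm. Section 3 states the results, Section 4 applies them to shrinkage clustering, and Section 5 concludes. The appendix contains all proofs.

## 2 Methodology

### 2.1 The panel

Unit $i=1,\dots,N$ has label $c_{it}\in\{-1,1\}$ at time $t$. Initial labels $c_{i0}$ are uniform, and each label changes sign with probability $p\in(0,1/2)$ per period. We write $\rho=1-2p$. The cross-section at time $t\ge1$ is the $N\times D$ matrix
$$X_t=c_t\mu_t^\top+W_t,\qquad \mu_t\sim \mathrm N\big(0,\tfrac sD I_D\big), \tag{2}$$
where $W_t$ has standard normal entries. Initial labels, switches, centers and noise are all independent. The cluster centers $\pm\mu_t$ are unknown, and their past positions say nothing about their current ones.

We let $N\to\infty$ with $D/N\to\alpha\in(0,\infty)$, and define
$$\lambda=s^2/\alpha .$$
For a single cross-section, the clustering threshold is $\lambda=1$ (Baik et al., 2005; Miolane, 2017).

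### 2.2 Methods with limited memory

A *method with $B$ bits* is a sequence of measurable maps
$$(S_t,\hat c_t)=\Psi_t(S_{t-1},X_t,\omega).$$
The state $S_t$ takes at most $2^B$ values for $t\ge1$. The vector $\hat c_t\in\{-1,1\}^N$ is the reported clustering, and $\omega$ is an independent random seed. The maps may depend on $N$ and all parameters. Computing time and working memory within a period are unrestricted. We say that the method has $R$ bits per unit if $B=RN$.

The misclassification rate under the better of the two labelings is
$$\mathrm{err}_t=\frac12-\frac{E|\hat c_t^\top c_t|}{2N}.$$

We say that tracking is *possible* with a given memory if some method, started without information, satisfies
$$\limsup_{N\to\infty}\ \sup_{t\ge\log^2N}\mathrm{err}_t<\tfrac12 .$$
We say that it is *impossible* if $\mathrm{err}_{t_N}\to1/2$ for every method and every sequence $t_N\to\infty$, even when $S_0$ is an arbitrary function of the true labels $c_0$.

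### 2.3 A tracking algorithm

The following algorithm keeps a rounded score for a fraction $\tau\in(0,1]$ of the units. It has a rounding step $h\in(0,1/2]$ and two constants $J$ and $M$. Put $n=\lfloor\tau N\rfloor$, restrict $X_t$ to the first $n$ rows, and let $\Lambda=\sum_{k=0}^{J-1}(\tau\lambda)^k$.

**Algorithm 1.** The state is a nonzero vector $z\in\mathbb Z^n$, initialized arbitrarily. In each period:

1. Set $e_1=z/|z|$.
2. For $k=1,\dots,J-1$, let $g_k$ be the normalized component of $X_t^\top e_k$ orthogonal to $g_1,\dots,g_{k-1}$. Let $e_{k+1}$ be the normalized component of $X_tg_k$ orthogonal to $e_1,\dots,e_k$.
3. Set $e^+=\Lambda^{-1/2}\sum_{k=1}^J(\tau\lambda)^{(k-1)/2}e_k$.
4. Round each coordinate of $\sqrt n\,e^+/h$ to an adjacent integer, independently and without bias. The result is the new $z$.
5. For $i\le n$, report a random sign whose mean is $\sqrt n\,z_i/(M|z|)$, clipped to $[-1,1]$. Report fair coins for the other units.

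Step 2 is the bidiagonalization of Golub and Kahan (1965). Its first vector $g_1$ points to the current center of the previous, softly weighted, cluster. Step 3 pulls the new scores towards the old ones. The algorithm thus uses the same two ingredients as shrinkage clustering, but stores a finer score.

## 3 Analytical results

Our main result identifies (1) as the threshold.

**Theorem 1.** *Fix $\alpha>0$ and $\varepsilon\in(0,1)$. There is $p_0>0$ such that, for all $p\le p_0$ and all $R\ge1$, tracking with $R$ bits per unit is*

*(i) impossible if $\lambda\le(1-\varepsilon)\lambda^*(p,R)$;*

*(ii) possible, by Algorithm 1, if $\lambda\ge(1+\varepsilon)\lambda^*(p,R)$.*

The flat part of the boundary has an exact form for every switching probability.

**Theorem 2.** *Fix $\alpha>0$ and $p\in(0,1/2)$.*

*(i) If $\lambda<4p(1-p)$, tracking is impossible with $o(ND)$ bits.*

*(ii) If $\lambda>4p(1-p)$, tracking is possible, by Algorithm 1, with a finite number of bits per unit.*

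The theorems follow from three propositions. The first gives both positive results.

**Proposition 1.** *If $\rho^2>(1+h^2)(1-\tau\lambda)$, then Algorithm 1 with suitable $J$ and $M$ makes tracking possible with $\tau\log_2(11/h)$ bits per unit.*

Its proof uses only the length of the centers. It therefore also covers every deterministic path with $|\mu_t|^2=s$.

The second proposition limits what can be retained from one cross-section.

**Proposition 2.** *Let $\lambda<1$ and let $X=c\mu^\top+W$ be one cross-section. Let $\mathcal G$ be side information such that $(c,\mathcal G)$ is independent of $(\mu,W)$. If $S$ is a function of $(X,\mathcal G)$ with $2^{o(ND)}$ values, then*
$$I(c;S,\mathcal G)\le\frac{I(c;\mathcal G)}{1-\lambda}+o(N).$$

The third proposition is the core of the paper. Let $c_{-i}$ denote the entire label paths of all units other than $i$, and define
$$v_t=\frac1N\sum_{i=1}^NE\big(E[c_{it}\mid S_t,c_{-i}]^2\big).$$
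Conditioning on $c_{-i}$ credits the state for all it knows about a label, including knowledge stored in relations between units.

**Proposition 3.** *Fix $\alpha>0$ and $\varepsilon\in(0,1)$. For all sufficiently small $p$ there is an integer $L$ with the following property. If $R\ge1$ and $\lambda\le(1-\varepsilon)2p\log_2(1/p)/R$, then every deterministic method with $R$ bits per unit satisfies, uniformly in $t\ge0$ and $1\le j\le L$,*
$$v_{t+L}\le(1-\varepsilon pL)\,v_t+o(1),\qquad \frac{E|\hat c_{t+j}^\top c_{t+j}|}{N}\le\sqrt{2v_t}+o(1).$$

Two effects explain this contraction. First, evidence about a unit must be accumulated over nearly $1/p$ periods. A running sum holds about $1/(2\ell)$ nats about its $\ell$-th most recent term, given the earlier ones. Maintaining it therefore costs about $\frac12\log_2(1/p)$ bits.

Second, a method cannot tell the true labels from another draw from their posterior. It must accumulate evidence for all such draws at once. About $1/v_t$ of them are effectively orthogonal, so each receives only a share $v_t$ of the memory. The gain per period is then at most about $2\lambda Rv_t/\log_2(1/p)$, while switching destroys $4pv_t$.

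## 4 Implications for shrinkage clustering

**Corollary 1.** *Fix $\alpha>0$ and $\varepsilon\in(0,1)$, and let $p$ be sufficiently small. In model (2), run the shrinkage algorithm of Custodio João et al. (2022) with two clusters. Allow any base clustering method, distance and centroid computed from the current cross-section and the previous assignments. If*
$$\lambda\le(1-\varepsilon)\,2p\log_2(1/p),$$
*then $\mathrm{err}_{t_N}\to1/2$ for every $t_N\to\infty$. This remains true if the shrinkage parameter is selected from a fixed finite grid using the whole sample.*

For small $p$, there is consequently a wide range of signal strengths, from $4p(1-p)$ to nearly $2p\log_2(1/p)$, in which shrinkage clustering does no better than chance while Algorithm 1 succeeds.

The bound in Corollary 1 is sharp for the class of all one-bit methods. We do not claim that shrinkage attains it. Algorithm 1 attains it by spending its $N$ bits on precise scores for a fraction of about $2/\log_2(1/p)$ of the units.

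## 5 Conclusion

In a two-cluster Gaussian panel with freely moving centers and rare switches, memory and signal strength are exact substitutes, to first order, up to $\frac12\log_2(1/p)$ bits per unit. Carrying only the assignments forward therefore has a cost that tuning cannot remove.

The results concern the onset of better-than-chance classification. They do not give the optimal error above the threshold or control the number of reported switches. They also leave open more than two clusters, and memory of order $ND$, such as the smoothed similarity matrices of Xu et al. (2014).

## References

Ahlswede, R. and P. Gács (1976). Spreading of sets in product spaces and hypercontraction of the Markov operator. *Annals of Probability 4*, 925–939.

Baik, J., G. Ben Arous, and S. Péché (2005). Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. *Annals of Probability 33*, 1643–1697.

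Bayati, M. and A. Montanari (2011). The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Transactions on Information Theory 57*, 764–785.

Braverman, M., S. Garg, and D. P. Woodruff (2020). The coin problem with applications to data streams. *Proceedings of FOCS*.

Brown, G., M. Bun, and A. Smith (2022). Strong memory lower bounds for learning natural models. arXiv:2206.04743.

Custodio João, I., J. Schaumburg, A. Lucas, and B. Schwaab (2022). Dynamic nonparametric clustering of multivariate panel data. Working paper, July 29.

Dudeja, R. and D. Hsu (2022). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. arXiv:2204.07526.

Garg, S., J. Hastings, C. Pabbaraju, and V. Sharan (2026). A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

Gassiat, E., I. Kaddouri, and Z. Naulet (2023). Clustering risk in non-parametric hidden Markov and i.i.d. models. arXiv:2309.12238.

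Ghasemian, A., P. Zhang, A. Clauset, C. Moore, and L. Peel (2016). Detectability thresholds and optimal algorithms for community structure in dynamic networks. *Physical Review X 6*, 031005.

Golub, G. and W. Kahan (1965). Calculating the singular values and pseudo-inverse of a matrix. *SIAM Journal on Numerical Analysis 2*, 205–224.

Hellman, M. E. and T. M. Cover (1970). Learning with finite memory. *Annals of Mathematical Statistics 41*, 765–782.

Kaddouri, I. and M. Ndaoud (2026). Sharp and adaptive cluster recovery in slowly mixing Gaussian hidden Markov models. arXiv:2610.09123.

Manoel, A., F. Krzakala, E. W. Tramel, and L. Zdeborová (2017). Streaming Bayesian inference: theoretical limits and mini-batch approximate message-passing. arXiv:1706.00705.

*Memory-sample tradeoffs in high-dimensional statistics* (2027). arXiv:2612.42591.

Miolane, L. (2017). Fundamental limits of low-rank matrix estimation: the non-symmetric case. arXiv:1702.00473.

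Montanari, A. (2008). Estimating random variables from random sparse observations. *European Transactions on Telecommunications 19*, 385–403.

Raghavendra, P. and N. Tan (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *Proceedings of SODA*.

Subag, E. (2018). Free energy landscapes in spherical spin glasses. arXiv:1804.10576.

Wu, Y., M. Bateni, A. Linhares, F. M. G. de Almeida, A. Montanari, A. Norouzi-Fard, and J. Tardos (2021). Streaming belief propagation for community detection. arXiv:2106.04805.

Xu, K. S., M. Kliger, and A. O. Hero (2014). Adaptive evolutionary clustering. *Data Mining and Knowledge Discovery 28*, 304–336.

Yang, X., B. Lin, and S. Sen (2024). Fundamental limits of community detection from multi-view data: multi-layer, dynamic and partially labeled block models. arXiv:2401.08167.

## A Proofs

### A.1 Preliminaries

Logarithms are natural unless marked otherwise, and $|\cdot|$ is the Euclidean norm. Unless stated otherwise, $o(\cdot)$ refers to $N\to\infty$ with the other parameters fixed. The arguments for the negative results apply to any sequence of methods, initial states and dates, so their error terms are uniform in these choices. We may therefore condition on the seed and treat methods as deterministic.

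Put
$$a=s/D,\qquad\beta=aN,\qquad b=a/(1+\beta),\qquad\lambda_1=bD\beta .$$
Then $\beta\to\sqrt{\lambda/\alpha}$ and $\lambda_1\to\lambda/(1+\sqrt{\lambda/\alpha})<\lambda$.

Let $Q$ be the law of a standard Gaussian matrix. Given $c$, one cross-section has density
$$\mathcal L(c,X)=(1+\beta)^{-D/2}\exp\big(b|X^\top c|^2/2\big) \tag{A.1}$$
with respect to $Q$. Given $(c,X)$, the center has law $\mathrm N(bX^\top c,bI)$.

**Lemma 1 (pinning).** *Let $c_1,\dots,c_N$ take values in a finite set $\mathcal X$, let $Y$ be any random variable, and let $n\ge1$. There is $n'<n$ with the following property. Reveal $Y$ and the values at $n'$ independent uniform indices. For every $f:\mathcal X\to\{-1,1\}$, the conditional covariance matrix $\Sigma$ of $(f(c_i))_i$ then satisfies $E\|\Sigma\|_F^2\le2N^2\log|\mathcal X|/n$.*

*Proof.* Take independent uniform indices $i_0,\dots,i_n$ and condition on them. By the chain rule,
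$$\sum_{n'<n}I(c_{i_0};c_{i_{n'+1}}\mid Y,c_{i_1},\dots,c_{i_{n'}})\le\log|\mathcal X|.$$
Choose the smallest term. By Pinsker's inequality, the squared covariance of two signs is at most twice their mutual information. ∎

Write $x_i$ for the $i$-th row of $X$, viewed as a vector, and define
$$y_i=b\,x_i^\top\sum_{l\ne i}c_lx_l .$$
We write $y_{ij}$ for this quantity in period $j$.

**Lemma 2.** *(a) If $c_i$ has prior mean $n$ given the other labels, its posterior mean is $\tanh(\operatorname{artanh}n+y_i)$. The law of $y_i$ given $c$ depends only on $c_i$, and is within Wasserstein distance $o(1)$ of $\mathrm N(\lambda_1c_i,\lambda_1)$.*

*(b) Let $\mathcal F\supseteq\sigma(c_{-i})$ and let $F$ be square integrable. Suppose that $\mathbf X=(X_t,\dots,X_{t+\ell-1})$ is independent of $(\mathcal F,F)$ given $(c_{-i},c_{it})$. For large $N$,*
$$\operatorname{Var}\big(E[F\mid\mathcal F,\mathbf X]\mid\mathcal F\big)\le\lambda\ell\operatorname{Var}(F\mid\mathcal F).$$

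*Proof.* By (A.1), $2y_i$ is the log-likelihood ratio for $c_i$. Given $c$ and the other rows, $x_i$ is Gaussian with a covariance that does not depend on $c_i$. Hence $y_i\sim\mathrm N(\Gamma c_i,\Gamma)$, where $\Gamma$ is a constant multiple of $|\sum_{l\neq i}c_lx_l|^2$. This is a scaled $\chi^2_D$ variable whose law does not depend on $c$, and $E\Gamma=Da^2(N-1)/(1+\beta)\le\lambda_1$. Also $\Gamma-\lambda_1\to0$ in $L^1$. This proves (a).

For (b), the variable $E[F\mid\mathcal F,c_{it}]$ is affine in $c_{it}$, so it suffices to take $F=c_{it}$. Reveal the other rows and the later switches of unit $i$. What remains is a Gaussian observation of $c_{it}$ whose expected signal-to-noise ratio is at most $\lambda\ell$. The posterior mean $n_\gamma$ at signal-to-noise ratio $\gamma$ satisfies
$$\tfrac{d}{d\gamma}En_\gamma^2=E(1-n_\gamma^2)^2\le1-n_0^2 .$$
Integrating gives the claim. ∎

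### A.2 Proof of Proposition 1

Choose $J$ with $\rho^2\Lambda>1+h^2$. The assumption makes this possible, and necessarily $J\ge2$. All label vectors below are restricted to the first $n$ units.

*Memory.* The rounded vector lies within $\sqrt n$ of $\sqrt n\,e^+/h$, so $\sqrt n\le|z|\le\sqrt n(1/h+1)$. Comparing volumes, this ball contains at most $\big(\sqrt{2\pi e}\,(1/h+3/2)\big)^n\le(11/h)^n$ integer points.

*One period.* Put $\chi_k=c_t^\top e_k$ and $\psi_k=\mu_t^\top g_k$. Each multiplication in step 2 exposes a new block of $W_t$ in the bases $(e_k)$ and $(g_k)$. By the usual Gaussian conditioning argument (Bayati and Montanari, 2011), there are independent standard Gaussian vectors $\zeta_k'\in\mathbb R^D$ and $\zeta_k\in\mathbb R^n$, independent of the past and of $(c_t,\mu_t)$, such that
$$\psi_k=\frac{\chi_k|\mu^\perp|^2+\mu^{\perp\top}\zeta_k'}{|\chi_k\mu^\perp+\zeta_k'^\perp|},\qquad
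\chi_{k+1}=\frac{\psi_k|c^\perp|^2+c^{\perp\top}\zeta_k}{|\psi_kc^\perp+\zeta_k^\perp|}. \tag{A.2}$$
Here $\perp$ removes the components along $g_1,\dots,g_{k-1}$ in the first formula, and along $e_1,\dots,e_k$ in the second.

Let $\Xi_t$ be one plus the largest absolute value among:

- the coordinates of $\zeta_k'$ and $\zeta_k$ along the removed directions and along $\mu^\perp$ and $c^\perp$;
- the switching noise $\chi_1-\rho c_{t-1}^\top e_1$;
- the rounding noise $c_t^\top(z_t-\sqrt n\,e^+/h)/\sqrt n$.

Given the past, $\Xi_t$ has uniformly sub-Gaussian tails.

Call a period *regular* if $\Xi_t\le\log N$, if $|z_t|^2\le n(1+h^2)/h^2$, and if $|\mu_t|^2/s$, $|\zeta'_k|^2/D$ and $|\zeta_k|^2/n$ are all within $N^{-1/4}$ of 1. By Gaussian and Hoeffding tail bounds, a period is irregular with probability smaller than any power of $1/N$.

In a regular period, the denominators in (A.2) are at least $\sqrt D/2$ and $\sqrt n/2$. Thus $\chi_{k+1}=a_k\chi_k+O(\Xi_t)$ with $0\le a_k\le C$. If $|\chi_1|\le\varepsilon_0\sqrt n$ for a small constant $\varepsilon_0$, then all $\chi_k$ are $O(\varepsilon_0\sqrt n)$ and all $\psi_k$ are $O(\varepsilon_0)$. In that case $a_k=\sqrt{\tau\lambda}\,(1+O(\varepsilon_0))$ for large $N$.

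It follows that $c_t^\top e^+=A\chi_1+O(\Xi_t)$. Here $A\ge\Lambda^{-1/2}$ always, and $A\ge\sqrt\Lambda\,(1-O(\varepsilon_0))$ when $|\chi_1|\le\varepsilon_0\sqrt n$. Put $u_t=|c_t^\top z_t|/|z_t|$. By the choice of $J$, there are constants $\nu,\varepsilon_1>0$ such that, in regular periods,
$$u_t\ge\min\{(1+\nu)u_{t-1},\ \varepsilon_1\sqrt n\}-C\,\Xi_t. \tag{A.3}$$

*Leaving zero.* For each constant $M_0$, the probability that $u_t\ge M_0$ given the past is bounded below, uniformly in large $N$. If $u_{t-1}$ exceeds a large constant, this follows from (A.3). Otherwise, with probability at least $1/2$, all $\chi_k$ and $\sqrt D\psi_k$ with $k<J$ are bounded by a constant. Then (A.2) gives $\chi_J=O(1)+(1+o(1))\zeta$ for an independent standard normal $\zeta$. This is large with positive probability, and the rounding noise is $O_P(1)$.

*Growth.* Start from $u\ge M_0$, with $M_0$ large. With probability at least $1/2$, the next $\log^2N$ periods are regular and the $j$-th of them satisfies $C\Xi\le(\nu/2)M_0(1+\nu/2)^{j-1}$. By (A.3), $u$ then reaches $\varepsilon_1\sqrt n/2$ within $O(\log N)$ periods. It stays above that level as long as the periods are regular.

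Any stretch of $\lfloor\log^2N\rfloor$ periods contains a number of disjoint attempts tending to infinity. Each succeeds with conditional probability bounded below. Hence $P(u_t\ge\varepsilon_1\sqrt n/2)\to1$, uniformly in $t\ge\log^2N$.

*Reporting.* Clipping the entries of $\sqrt n\,z/|z|$ at $\pm M$ changes its inner product with $c_t$ by at most $n/M$. With $M=4/\varepsilon_1$, we obtain $E|\hat c_t^\top c_t|\ge(1-o(1))\varepsilon_1^2n/16$. ∎

### A.3 Proof of Proposition 2

Let $S$ have at most $2^B$ values. Put $\gamma=((B+N\log^2N)/N^2)^{1/3}$, which tends to zero, and $k=\lceil\gamma^2N\rceil$.

Add fewer than $\lceil\gamma N\rceil$ pinned labels to $\mathcal G$, using Lemma 1 with $Y=(X,\mathcal G)$. This increases $I(c;\mathcal G)$ by $o(N)$ and ensures that $\Sigma=\operatorname{Cov}(c\mid X,\mathcal G)$ satisfies $E\|\Sigma\|_F^2\le2N/\gamma$. Define
$$m=E[c\mid X,\mathcal G],\quad u=E[\mu\mid X,\mathcal G]=bX^\top m,\quad\dot c=c-m,\quad\dot\mu=\mu-u,\quad\nu=E|u|^2 .$$
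Append to $S$ the roundings $\tilde m,\tilde u$ of $m,u$ to mesh $N^{-2}$. This can only increase $I(c;S,\mathcal G)$, and the entropy satisfies $H(S)=O(\gamma^3N^2)=o(kN)$.

*Step 1: moment identities.* Put $e_0=E[\dot c^\top X\dot\mu]$. Since $m^\top Xu=|u|^2/b$ and $1/b=N+1/a$,
$$e_0=E[c^\top X\mu]-E[m^\top Xu]=Ns-\nu(N+1/a). \tag{A.4}$$
The derivative of a posterior mean with respect to $X_{il}$ is the posterior covariance with $c_i\mu_l$. Gaussian integration by parts therefore gives
$$E[m^\top Wu]=E[(\dot c^\top c)(u^\top\mu)+(m^\top c)(\dot\mu^\top\mu)].$$
Substituting $X=c\mu^\top+W$ in (A.4) yields
$$e_0=E[(\dot c^\top c)(\dot\mu^\top\mu)]. \tag{A.5}$$

We have $\dot\mu=bX^\top\dot c+\mathrm N(0,bI)$, where the last term is independent of $(c,X,\mathcal G)$. Also $b=O(1/N)$, and $\|X\|_{op}=O(\sqrt N)$ with exponential tails. The bound on $\Sigma$ then implies
$$E(\dot c^\top m)^2=o(N^2),\qquad E(\dot\mu^\top u)^2=o(1),\qquad E\|\operatorname{Cov}(c,\mu\mid X,\mathcal G)\|_F^2=O(1/\gamma). \tag{A.6}$$
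By (A.5) and (A.6), $E|\dot c|^2|\dot\mu|^2=e_0+o(N)$. Expanding (A.5) also gives
$$e_0=Ns-N\nu-sE|m|^2+E|m|^2|u|^2+o(N).$$
Comparison with (A.4) shows that $\nu/a\le sE|m|^2+o(N)$. Equivalently,
$$N\nu\le\lambda E|m|^2+o(N). \tag{A.7}$$

*Step 2: information that is not stored.* Let $\theta=(c,\mu)$. Let $T=(\theta^1,\dots,\theta^k)$ consist of independent draws from the posterior given $(X,\mathcal G)$. Conditional independence gives
$$k\,I(\theta;X\mid S,\mathcal G)\ge I(T;X\mid S,\mathcal G)=E\,\mathrm{KL}(P_{X|T,S,\mathcal G}\|Q)-E\,\mathrm{KL}(P_{X|S,\mathcal G}\|Q).$$
The last expectation is at most $H(S)+Ns/2=o(kN)$.

For the first, take $A=\sum_r(c^r-\tilde m)(\mu^r-\tilde u)^\top$. The Donsker–Varadhan inequality bounds it below by $E\operatorname{tr}(A^\top X)-\frac12E\|A\|_F^2$. By Step 1, this equals
$$ke_0-\tfrac12ke_0-O(k^2/\gamma)+o(kN)=\tfrac12ke_0+o(kN).$$
Since $I(\theta;X\mid\mathcal G)\le Ns/2$, equation (A.4) yields
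$$I(\theta;S\mid\mathcal G)\le\tfrac12\nu(N+1/a)+o(N).$$

*Step 3: removing the center.* The state contains $\tilde u$, and $E|\mu-\tilde u|^2=s-\nu+o(1)$. The Gaussian rate-distortion bound gives
$$I(\mu;S\mid c,\mathcal G)\ge I(\mu;\tilde u)\ge\frac D2\log\frac{s}{s-\nu+o(1)}\ge\frac{\nu}{2a}-o(N).$$
Subtracting this and using (A.7), we get $I(c;S\mid\mathcal G)\le\frac\lambda2E|m|^2+o(N)$.

The labels are independent and $S$ contains $\tilde m$. Pinsker's inequality therefore gives $\frac12E|m|^2\le I(c;S,\mathcal G)+o(N)$. Hence
$$I(c;S,\mathcal G)\le I(c;\mathcal G)+\lambda I(c;S,\mathcal G)+o(N).\qquad∎$$

### A.4 Posterior draws share the memory

Consider a window of $L$ periods, renumbered $1,\dots,L$, with incoming state $S_0$. From now on $c$ denotes the whole array of label paths and $X=(X_1,\dots,X_L)$. For random $N$-vectors, put
$$\langle\phi,\xi\rangle=\frac1N\sum_iE[\phi_i\xi_i],\qquad\|\phi\|^2=\langle\phi,\phi\rangle .$$

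**Lemma 3.** *Fix $\alpha>0$ and $\eta\in(0,1)$. There is $\delta_0>0$ such that the following holds whenever $\lambda L\le\delta_0$ and the method has $R\ge1$ bits per unit.*

*Fix $t\le L$. For $j\le t$, let $f_{ij}:\mathbb R\to[-1,1]$ be a 1-Lipschitz function determined by $(c,S_0,\dots,S_{j-1})$. Let $\phi_{ij}$ be a function of $(c,S_0,\dots,S_{j-1},S_t)$, bounded independently of $N$. Put*
$$\xi^\circ_{ij}=f_{ij}(y_{ij})-E[f_{ij}(y_{ij})\mid c,S_0,X_1,\dots,X_{j-1}].$$
*Then*
$$\sum_{j\le t}\Big(\langle\phi_j,\xi_j^\circ\rangle-\frac{(1+\eta)\lambda}2\|\phi_j\|^2\Big)\le(1+\eta)\,v_0R\log2+o(1). \tag{A.8}$$
*Moreover, every sign vector $\hat c$ computed from $(S_0,X)$ satisfies $E|\hat c^\top c_j|/N\le\sqrt{(1+\eta)v_0}+o(1)$ for $1\le j\le L$.*

*Proof.* Take $\eta_1$ to be a small multiple of $\eta$, and put $K=50/\eta_1^2$. We choose $\delta_0$ small in terms of $\alpha$ and $\eta_1$. The constants $C_K$ below depend only on $K$.

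*Step 1: replicas.* Let $\mathcal G$ consist of $S_0$ and the window paths of at most $\sqrt N$ units, pinned as in Lemma 1 with $Y=(S_0,X)$. Put $q_j=|E[c_j\mid\mathcal G,X]|^2/N$.

Draw replicas $c^1,c^2,\dots$ independently from the law of $c$ given $(\mathcal G,X)$. Each has the same joint law with $(\mathcal G,X)$ as the truth. By Lemma 1, $(c_j^r)^\top c_j^{r'}/N-q_j\to0$ in probability for $r\ne r'$.

Fix $\iota\in(0,1/2)$. Let $\hat q$ be the smallest multiple of $\iota$ that is at least $\iota+\max_jq_j$. Fix one of its finitely many values $q$, and put $k=\lceil K/q\rceil$. We say that a statement holds *typically* if the probability that it fails and $\hat q=q$ tends to zero.

Let $C_j$ be the $N\times k$ matrix of replicas at time $j$, and write $C_j^\top C_j=N(I+O_j)$. The matrix $O_j$ has zero diagonal. Typically,
$$\|O_j\|_F\le kq\le K+2\quad\text{for all }j. \tag{A.9}$$

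*Step 2: change of measure.* Let $P$ be the joint law of $(\mathcal G,X,c^1,\dots,c^k)$. Define a subprobability measure $\Pi$ as follows.

- Draw $\mathcal G$ as under $P$.
- Draw the $k$ replicas independently from the law of $c$ given $\mathcal G$ alone, and restrict to (A.9).
- Give each $X_j$ independent columns with law $\mathrm N(0,(I-bC_jC_j^\top)^{-1})$.

The covariance matrix is well defined because $\beta(K+3)$ is small. Under both measures, the states are computed from $(S_0,X)$ by the method.

Let $Z$ be the density of $X$ given $\mathcal G$ with respect to the standard Gaussian law. We have
$$\det(I-bC_jC_j^\top)=(1+\beta)^{-k}\det(I-\beta O_j).$$
Together with (A.1), this shows that on (A.9)
$$\frac{dP}{d\Pi}=Z^{1-k}\prod_{j=1}^L\det(I-\beta O_j)^{-D/2}.$$
Since $\operatorname{tr}O_j=0$ and $\beta\|O_j\|_{op}\le1/2$, we have $-\log\det(I-\beta O_j)\le\beta^2\|O_j\|_F^2$. Moreover, $D\beta^2/N\to\lambda$ and $P(Z<e^{-\sqrt N})\le e^{-\sqrt N}$.

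Put $\delta=\lambda L(K+2)^2$, which we may assume is at most $1/2$. Typically, $dP/d\Pi\le e^{\delta N}$. Therefore
$$\text{an event of }\Pi\text{-measure }O(e^{-2\delta N})\text{ typically does not occur.} \tag{A.10}$$

*Step 3: the size of $\hat q$.* For an unpinned unit $i$, let $n_i(c)$ be the conditional mean of $c_{i0}$ given $\mathcal G$ and the paths of units $1,\dots,i-1$. Put $n_i=0$ for pinned units. By Jensen's inequality, $E|n(c)|^2\le Nv_0$.

Under $\Pi$, before the restriction to (A.9), the variables $c^r_{ij}-\rho^jn_i(c^r)$ are martingale differences in the unpinned $i$, independent across $r$. Azuma's inequality and a $1/2$-net of the sphere show that the unpinned coordinates of $\sum_r(c_j^r-\rho^jn(c^r))$ have norm at most $5\sqrt{kN}$, except on $\Pi$-measure $e^{-N}$. By (A.10), this bound holds typically.

Under $P$, we also have $|k^{-1}\sum_rc^r_j|^2/N\ge q_j-o_P(1)$. Hence, typically,
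$$q-2\iota\le\frac{1+\eta_1}{kN}\sum_r|n(c^r)|^2+25\Big(1+\frac1{\eta_1}\Big)\frac qK+o_P(1).$$
The second term on the right is at most $\eta_1q$. Take expectations on $\{\hat q=q\}$ and sum over $q$ to obtain
$$E\hat q\le\frac{(1+\eta_1)v_0+2\iota}{1-\eta_1}+o(1). \tag{A.11}$$
By pinning, $E|\hat c^\top c_j|/N\le E\sqrt{q_j}+o(1)$. Letting $\iota\to0$ proves the last claim of the lemma.

*Step 4: the likelihood ratios of the replicas.* Fix a period and drop its index. Write $C=\sqrt N\,UT$, where the columns of $U$ are an orthonormal basis of the span of $C$. Then $T^\top T=I+O$. Put
$$H=U^\top XX^\top U/D,\qquad\bar H=(I-bNTT^\top)^{-1},\qquad V_r=X^\top c^r .$$
Let $X'$ be an auxiliary independent standard Gaussian matrix, under both measures. Let $G$ be the $N\times k$ matrix with columns
$$G^r=\big[(I-UU^\top)X+UU^\top X'\big]V_r/|V_r| .$$
Under $\Pi$, the matrix in brackets is standard Gaussian and independent of $X^\top U$. Given $C$ and $X^\top U$, the rows of $G$ are therefore independent normal vectors. Their covariance $\Gamma$ is the Gram matrix of the unit vectors $V_r/|V_r|$.

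Let $Y$ have entries $y^r_i$, computed from replica $r$. Under $P$, each replica is distributed as the truth, so $b^2|V_r|^2=\lambda_1+o_P(1)$. Replacing each $|x_i|^2$ by $D$ changes $Y$ by $o_P(\sqrt N)$ in Frobenius norm. Splitting $bXX^\top C$ along $U$ and its orthogonal complement gives
$$Y=\lambda_1C+\sqrt{\lambda_1}\,G+\mathsf B+o_P(\sqrt N),\qquad \mathsf B=bD\sqrt N\,U\big(H-(1+\beta)I\big)T. \tag{A.12}$$
We have $\bar HT=(1+\beta)T(I-\beta O)^{-1}$ and $bD\le s$. Thus
$$\|\mathsf B\|_F^2\le C_Ks^2N\big(\beta^2+\|H-\bar H\|_F^2\big).$$

Under $\Pi$, given the replicas, the $H_j$ are independent sample covariance matrices. Each is based on $D$ Gaussian vectors of dimension at most $k$, with covariance $\bar H_j$ of norm at most 2. Bernstein's inequality and a net of fixed size give
$$\Pi\Big(\sum_j\|H_j-\bar H_j\|_F^2>x^2\Big)=O(e^{-c_0Dx^2}),\qquad x\le1,$$
for a universal $c_0>0$. Take $x^2=3\delta/(c_0\alpha)$ and apply (A.10).

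Recall that $s^2=\lambda\alpha$ and $\beta^2\to\lambda/\alpha$. Also, the Gram matrix of the $V_r$ is $ND\,T^\top HT$. For small $\delta_0$, we conclude that typically
$$\sum_j\|\mathsf B_j\|_F^2\le C_K\lambda^2LN,\qquad\max_j\|\Gamma_j\|_{op}\le K_1:=(1+\eta_1)(K+3). \tag{A.13}$$

*Step 5: a union bound over the state.* Let $\phi^r$, $f^r$ and $\xi^{\circ r}$ be computed from replica $r$. Define $\tilde\xi^r_{ij}$ as $f^r_{ij}(\lambda_1c^r_{ij}+\sqrt{\lambda_1}G^r_{ij})$ minus its mean when $G^r_{ij}$ is standard normal.

Replace the argument $S_t$ of $\phi$ by a fixed value, and set $\phi_j=0$ whenever $\|\Gamma_j\|_{op}>K_1$. Under $\Pi$, condition on $\mathcal G$, the replicas, the earlier periods and $X_j^\top U_j$. Then $\sum_{i,r}\phi^r_{ij}\tilde\xi^r_{ij}$ is a centered function of standard Gaussian variables, with squared Lipschitz constant at most $\lambda K_1\sum_{i,r}(\phi^r_{ij})^2$. Applying Gaussian concentration period by period gives
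$$\int\exp\Big\{\frac1{K_1}\sum_{j,i,r}\Big(\phi^r_{ij}\tilde\xi^r_{ij}-\frac\lambda2(\phi^r_{ij})^2\Big)\Big\}\,d\Pi\le1 .$$
The state has at most $2^{RN}$ values. By Markov's inequality, a union bound, (A.10) and (A.13), the original weights typically satisfy
$$\sum_{j,i,r}\Big(\phi^r_{ij}\tilde\xi^r_{ij}-\frac\lambda2(\phi^r_{ij})^2\Big)\le K_1N(R\log2+2\delta).$$
By (A.12), (A.13) and Lemma 2(a), we also typically have
$$\sum_{j,i,r}\phi^r_{ij}(\xi^{\circ r}_{ij}-\tilde\xi^r_{ij})\le\frac{\eta_1\lambda}2\sum_{j,i,r}(\phi^r_{ij})^2+\frac{C_K\lambda LN}{\eta_1}+o_P(N).$$

Add these two inequalities and divide by $kN$, using $1/k\le q/K$. The resulting left side is bounded, so we may take expectations on $\{\hat q=q\}$. Each replica contributes the same expectation as the truth. Summing over $q$ bounds the left side of (A.8) by
$$E\hat q\,\Big[\frac{K_1}K(R\log2+2\delta)+\frac{C_K\lambda L}{\eta_1}\Big]+o(1).$$
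Now apply (A.11) and let $\iota\to0$. Since $R\ge1$, choosing $\eta_1$ and then $\delta_0$ small gives (A.8). ∎

### A.5 Proof of Proposition 3

Fix a small $\eta>0$, depending on $\varepsilon$, and put
$$L=\lfloor p^{-(1-\eta)}\rfloor,\qquad L_0=\lfloor p^{-(1-2\eta)}\rfloor .$$
As $p\to0$, we have $pL\to0$. Both $\lambda L$ and $L_0/L$ are $o(1/\log(1/p))$, uniformly in $R\ge1$. Lemma 3 therefore applies and gives the second claim. For the first, renumber the window as $1,\dots,L$.

*Step 1: innovations.* For unit $i$, whose index we mostly omit, let
$$\mathcal H_j=\sigma(c_{-i},S_0,\dots,S_j),\qquad\mathcal F_j=\sigma(c_{-i},S_0,S_j).$$
Define
$$M_j=\rho^{-j}E[c_{ij}\mid\mathcal H_j]-E[c_{i0}\mid\mathcal H_0],\qquad\bar M_j=E[M_j\mid\mathcal F_j],\qquad V_j=\|\bar M_j\|^2 .$$
The process $M_j$ is an $\mathcal H_j$-martingale starting at zero. By Jensen's inequality and orthogonality,
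$$v_L\le\rho^{2L}(v_0+V_L). \tag{A.14}$$

Put $n_j=E[c_{ij}\mid\mathcal H_{j-1}]$ and $m_j=\tanh(\operatorname{artanh}n_j+y_{ij})$. By Lemma 2, $m_j=E[c_{ij}\mid\mathcal H_{j-1},X_j]$ and
$$\kappa_j:=\operatorname{Var}(m_j\mid\mathcal H_{j-1})/(1-n_j^2)\le\lambda .$$
Since $c_{ij}$ is binary, $E[m_j-n_j\mid\mathcal H_{j-1},c_{ij}]=\kappa_j(c_{ij}-n_j)$. Define
$$\xi_j=\frac{m_j-n_j-\kappa_j(c_{ij}-n_j)}{\rho^j(1-\kappa_j)} .$$
Then $\xi_j$ has mean zero given $(c,S_0,X_1,\dots,X_{j-1})$, and $E[\xi_j\mid\mathcal H_j]=M_j-M_{j-1}$.

The numerator has the form $\xi^\circ_{ij}$ of Lemma 3. The factor $\rho^{-j}(1-\kappa_j)^{-1}$ is $\mathcal H_{j-1}$-measurable and at most $1+\eta$. Rescaling the weights in (A.8) therefore gives
$$\sum_{j\le t}\Big(\langle\phi_j,\xi_j\rangle-\tfrac12\|\phi_j\|^2\Big)\le\frac g2,\qquad g=2(1+\eta)^4\lambda v_0R\log2+o(1). \tag{A.15}$$
This holds for all weights of the form allowed in Lemma 3 with $|\phi_{ij}|\le6$.

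Let $\bar\xi_j=E[\xi_j\mid\mathcal H_j,c]$. Apply (A.15) with $t=j$, $\phi_j=\bar\xi_j$ and all other weights zero. This gives $\|\bar\xi_j\|^2\le g$, and hence
$$\|M_t-M_u\|^2\le(t-u)g\qquad(u<t). \tag{A.16}$$

*Step 2: the gain over $\ell$ periods.* Fix $t$ and $\ell\le t$. Put $u=t-\ell$ and $\Delta_\ell=\bar M_t-\bar M_u$. Since $\langle M_t,\bar M_t\rangle=V_t$ and $\langle M_t,\bar M_u\rangle=V_u$,
$$V_t-V_u=2\langle\Delta_\ell,M_t-M_u\rangle+2\langle\Delta_\ell,M_u-\bar M_u\rangle-\|\Delta_\ell\|^2 . \tag{A.17}$$

Given $\mathcal F_u$, the variable $M_u-\bar M_u$ is centered, and $\Delta_\ell$ is a function of $X_{u+1},\dots,X_t$. Lemma 2(b) and (A.16) give
$$|\langle\Delta_\ell,M_u-\bar M_u\rangle|\le\|\Delta_\ell\|\sqrt{\lambda\ell Lg}. \tag{A.18}$$
In particular, (A.16)–(A.18) and $\lambda L\le1$ imply
$$V_t-V_u\le4\ell g. \tag{A.19}$$

To treat the first term of (A.17), put $Z_w=\sum_{u<j\le w}\bar\xi_j$. Its summands are orthogonal, so $\|Z_w\|^2\le\ell g$ for $w\le t$. Given $c$, later states depend on $X_j$ only through $S_j$. Thus
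$$E\Big[\sum_{u<j\le t}\xi_j\Bigm|\mathcal H_t\Big]=E[Z_t\mid\mathcal H_t]=M_t-M_u+\sum_{u<w\le t}d_w,$$
where $d_w=E[Z_{w-1}\mid\mathcal H_w]-E[Z_{w-1}\mid\mathcal H_{w-1}]$. The $d_w$ are martingale differences. Lemma 2(b) gives $\|d_w\|^2\le\lambda\ell g$, so their sum has squared norm at most $\lambda\ell Lg$.

Put $r_k=\langle\bar M_t,\xi_{t-k+1}\rangle$ and $A_\ell=r_1+\dots+r_\ell$. Because $\bar M_u$ is orthogonal to $\xi_j$ for $j>u$, we have
$$r_\ell=\langle\Delta_\ell,\xi_{t-\ell+1}\rangle,\qquad A_\ell=\Big\langle\Delta_\ell,\sum_{u<j\le t}\xi_j\Big\rangle .$$
It follows from (A.17) and (A.18) that
$$V_t-V_u\le2A_\ell-\|\Delta_\ell\|^2+4\|\Delta_\ell\|\sqrt{\lambda\ell Lg}.$$
Using $4xy\le\eta x^2+4y^2/\eta$, we obtain
$$(1-\eta)\|\Delta_\ell\|^2\le2A_\ell-G_\ell,\qquad G_\ell:=V_t-V_{t-\ell}-4\lambda\ell Lg/\eta. \tag{A.20}$$

*Step 3: summing over lags.* Define $\theta_1=1/2$ and $\theta_{\ell+1}=\theta_\ell(1-\theta_\ell)$. Then $1/\theta_{\ell+1}-1/\theta_\ell\to1$, so $\ell\theta_\ell\to1$. Moreover,
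$$\sum_{\ell=k}^{L_0}\theta_\ell^2=\theta_k-\theta_{L_0+1}. \tag{A.21}$$

For $L_0\le t\le L$, apply (A.15) with $\phi_{t-\ell+1}=(1-\eta)\theta_\ell\Delta_\ell$ for $\ell\le L_0$, and zero weights otherwise. These weights depend only on $(c,S_0,S_{t-\ell},S_t)$, as required. By (A.20) and then (A.21),
$$\frac g{2(1-\eta)}\ge\sum_{\ell\le L_0}\Big(\theta_\ell r_\ell-\theta_\ell^2A_\ell+\tfrac12\theta_\ell^2G_\ell\Big)=\theta_{L_0+1}A_{L_0}+\tfrac12\sum_{\ell\le L_0}\theta_\ell^2G_\ell .$$
By (A.20), $2A_{L_0}\ge G_{L_0}$. Put $\omega_\ell=\theta_\ell^2$ for $\ell<L_0$ and $\omega_{L_0}=\theta_{L_0}^2+\theta_{L_0+1}$. Then
$$\sum_{\ell\le L_0}\omega_\ell G_\ell\le\frac g{1-\eta}. \tag{A.22}$$
For small $p$, we have $\sum_\ell\ell\omega_\ell\ge(1-3\eta)\log(1/p)$.

*Step 4: summing over dates.* By (A.16), $V_t\le L_0g$ for $t<L_0$. By (A.19), $V_t\ge V_L-4L_0g$ for $t>L-L_0$. Telescoping gives
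$$\sum_{t=L_0}^L(V_t-V_{t-\ell})\ge\ell\,(V_L-5L_0g).$$
Summing (A.22) over $t$ therefore yields
$$V_L\le Lg\Big[\frac1{(1-\eta)(1-3\eta)\log(1/p)}+\frac{5L_0}L+\frac{4\lambda L}\eta\Big].$$
The last two terms in brackets are negligible as $p\to0$. Insert the value of $g$ and the assumption on $\lambda$. For small $\eta$ and then small $p$,
$$V_L\le(1-\varepsilon/2)\,4pL\,v_0+o(1).$$
Finally, $\rho^{2L}=1-4pL+O(p^2L^2)$. Equation (A.14) now gives $v_L\le(1-\varepsilon pL)v_0+o(1)$. ∎

### A.6 Proofs of the theorems and the corollary

*Theorem 2.* For uniform independent signs, one round of switching contracts mutual information by a factor $\rho^2$ (Ahlswede and Gács, 1976):
$$I(c_t;S_{t-1})\le\rho^2I(c_{t-1};S_{t-1}).$$
Put $\mathcal I_t=I(c_t;S_t,\hat c_t)/N$ for $t\geq1$, and $\mathcal I_0=I(c_0;S_0)/N\le\log2$. Proposition 2 gives
$$\mathcal I_t\le\frac{\rho^2}{1-\lambda}\,\mathcal I_{t-1}+o(1),$$
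uniformly in $t$. If $\lambda<4p(1-p)=1-\rho^2$, this is a contraction, so $\mathcal I_{t_N}\to0$. The Donsker–Varadhan and Hoeffding inequalities give
$$E|\hat c_t^\top c_t|\le\sqrt{2N(N\mathcal I_t+\log2)}.$$
This proves (i). For (ii), apply Proposition 1 with $\tau=1$ and $h$ small. ∎

*Theorem 1.* If $\lambda^*=4p$, part (i) follows from Theorem 2(i) once $p<\varepsilon$. Otherwise, Proposition 3 gives $v_{kL}\le(1-\varepsilon pL)^k+o(1)$, uniformly in $k$. Its second claim then yields $\mathrm{err}_{t_N}\to1/2$.

For (ii), take $h^2=\varepsilon p$ and $\tau=\min\{1,R/\log_2(11/h)\}$. As $p\to0$, we have $\log_2(11/h)\sim\frac12\log_2(1/p)$. For small $p$, uniformly in $R$,
$$\tau\lambda>(4+\varepsilon)p\ge1-\frac{\rho^2}{1+h^2},$$
so Proposition 1 applies. ∎

*Corollary 1.* For a fixed shrinkage parameter, the algorithm is a method with state $S_t=\hat c_t$. Thus $R=1$, and Theorem 1(i) applies. If the parameter is selected from a finite grid, the value of $|\hat c_t^\top c_t|$ for the selected run is at most the sum of its values over all runs. Each of these has expectation $o(N)$ at time $t_N$. ∎
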